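# THE LIMITS OF ACCELERATION FOR THE PROXIMAL POINT METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how fast a convex functional on a uniformly convex and uniformly smooth Banach space can be minimized by proximal steps based on the duality mapping. For every $\varepsilon>0$, each infinite dimensional space of this kind has a $(1+\varepsilon)$-equivalent norm of the same kind in which acceleration is impossible. For a suitable initial point, no method using only such steps, even an adaptive and randomized one, improves the worst case estimate of the plain proximal point method beyond the factor $1-\varepsilon$. We also determine the best rate guaranteed by moduli of smoothness and convexity of power types $s$ and $r$, when the regularization parameters are bounded below. It is $N^{-\max\{1,\,s-1+s/r\}}$, up to a logarithmic factor when $s-1+s/r=1$.

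## 1. INTRODUCTION

The proximal point method of Martinet [14] and Rockafellar [20] minimizes a convex functional on a Hilbert space by solving a sequence of regularized problems. Güler proved that, with a constant regularization parameter, the error in the functional values after $N$ steps is $O(1/N)$ [9]. He then showed that the same subproblems give the error $O(1/N^2)$ if their centers are suitably extrapolated [10].

Let now $B$ be a real uniformly convex and uniformly smooth Banach space, with normalized duality mapping $J$. Let $f:B\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with a minimizer $x^*$ and minimum value $f^*$. A *proximal step* with center $y\in B$ and parameter $\lambda>0$ consists in finding the unique solution $x$ of

$$0\in\partial f(x)+\lambda(Jx-Jy).\tag{1.1}$$

Equivalently, $x$ minimizes $f+\frac\lambda2W(y,\cdot)$, where

$$W(y,x)=\|y\|^2-2\langle Jy,x\rangle+\|x\|^2 .$$

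Alber, Burachik and Iusem [2] studied the *plain method*, in which $x^{k+1}$ solves (1.1) with $y=x^k$ and $\lambda=\lambda_k$. They estimated its rate through the modulus of convexity of $B^*$. Their estimate raises two questions. How much does the geometry of $B$ really say about the speed attainable with the steps (1.1)? And does Güler's acceleration survive in this class of spaces?

To answer them we admit every way of using these steps. An *$N$-step method* chooses, for $k=0,\dots,N-1$, a center $y^k\in B$ and a parameter $\lambda_k>0$. It receives the solution $x^{k+1}$ of (1.1) and the value $f(x^{k+1})$. At the end it outputs a point $\hat x\in B$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed. The method knows the norm completely, and has no other information on $f$. The parameters must be restricted, since one step with a very small $\lambda$ almost solves the problem. We shall bound either $\sum_k\lambda_k^{-1}$ from above or each $\lambda_k$ from below.

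The plain method satisfies

$$f(x^N)-f^*\le\frac{W(x^0,x^*)}{2\sigma_N},\qquad \sigma_N=\sum_{k=0}^{N-1}\lambda_k^{-1}.\tag{1.2}$$

Our first main result, Theorem 6.1, applies to every infinite dimensional $B$ and every $\varepsilon\in(0,1)$. It provides one $(1+\varepsilon)$-equivalent norm, again uniformly convex and uniformly smooth, and one point $x^0$. On the functionals with $W(x^0,x^*)\le1$, no method then improves the guarantee (1.2) beyond the factor $1-\varepsilon$, whatever the number of steps. Thus, under the hypotheses of [2], the plain method is optimal, including its constant. Even an arbitrarily small perturbation of the Hilbert norm can exclude acceleration.

Our second main result, Theorem 6.2, locates the geometric threshold for acceleration. If the moduli of smoothness and convexity have power types $s$ and $r$, put

$$\kappa=s-1+\frac sr .\tag{1.3}$$

With parameters bounded below, the best rate valid in all such spaces is $N^{-\kappa}$ when $\kappa>1$, and $N^{-1}$ when $\kappa<1$. For $\kappa=1$ we determine it up to a factor $\ln^2N$. These lower estimates are attained by specially constructed norms.

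The construction rests on the following observation. A difficult functional hides $n$ directions, and a proximal step reveals few of them if the norm almost has a corner in each. If all these corners occur at one point, uniform smoothness is lost as $n\to\infty$. We show that the norm has to be prescribed only at points whose coordinates form a "staircase". Two staircases of very different lengths are far apart, and this leaves enough room to interpolate the prescribed values by a uniformly smooth norm.

## 2. PREVIOUS RESULTS ON CONVERGENCE RATES

Estimate (1.2) is due to Güler [9] in Hilbert spaces, and to Chen and Teboulle [5] for Bregman distances in finite dimension. The argument of [5] applies without change.

**Theorem 2.1.** *The plain method satisfies* (1.2).

*Proof.* For every $u\in B$, the subgradient inequality gives

$$2\lambda_k^{-1}\big(f(x^{k+1})-f(u)\big)\le W(x^k,u)-W(x^{k+1},u)-W(x^k,x^{k+1}).$$

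Taking $u=x^k$, we see that the values $f(x^k)$ do not increase. Now take $u=x^*$ and sum over $k$. ∎

Accelerated methods with Bregman distances have been obtained under scaling or bounded distortion conditions on the distance. See [24], [25] for proximal steps and [12], [21] for gradient steps. The proximal methods of [6] regularize with a power of $\|x-y\|$, which outside Hilbert spaces leads to a different subproblem.

The closest negative result is that of Dragomir, Taylor, d'Aspremont and Bolte [7], who proved that the rate $1/N$ is optimal for Bregman gradient methods. Their kernel is built from the objective, depends on $N$, and approximates a nonsmooth function. Their methods may only form linear combinations of the outputs of certain oracles. More recently, Aguirre and Ostrovskii [1] excluded acceleration for objectives that are smooth relative to the entropy. Here the kernel is the square of a single uniformly convex and uniformly smooth norm, known to the method, and each step solves a global minimization problem.

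The exponent (1.3) is familiar from the minimization of functions with Hölder continuous gradients [16], [3]. The lower estimates for that problem [11] concern local oracles, and so do not apply to (1.1).

## 3. THE BANACH SPACE SETTING

We denote the moduli of convexity and smoothness by $\delta_B$ and $\rho_B$. Let $1<s\le2\le r<\infty$, and put $q=s/(s-1)$ and $r'=r/(r-1)$. The space is *$s$-smooth* if $\rho_B(t)\le Ct^s$, and *$r$-convex* if $\delta_B(t)\ge ct^r$. Here and below, $c$ and $C$ are positive constants which may change from line to line.

Recall that $B$ is $s$-smooth if and only if $B^*$ is $q$-convex, and $r$-convex if and only if $B^*$ is $r'$-smooth [13]. By Pisier's theorem [18], every uniformly convex space has an equivalent $s$-smooth norm for all $s$ close enough to $1$.

The first two inequalities below are the power type case of [2, Lemma 3.1]. The third is from [23, Theorem 1].

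**Lemma 3.1.** *If $B$ is $s$-smooth, then for $\|x\|,\|y\|\le M$ and $\xi,\zeta\in B^*$,*

$$\|Jx-Jy\|\le CM^{2-s}\|x-y\|^{s-1},\tag{3.1}$$

$$\|Jx-Jy\|^q\le CM^{q-2}\langle Jx-Jy,x-y\rangle,\tag{3.2}$$

$$\Big\|\frac{\xi+\zeta}2\Big\|^q\le\frac{\|\xi\|^q+\|\zeta\|^q}2-c\|\xi-\zeta\|^q.\tag{3.3}$$

**Lemma 3.2.** *If $B$ is $s$-smooth and $r$-convex, there exists $L\ge1$ such that, for $0<\theta\le1$, $\zeta,g\in B^*$ and $x,y\in B$,*

$$\|\zeta+\theta g\|^2\le\Big(1+\frac\theta2\Big)\|\zeta\|^2+2\theta\langle g,J^{-1}\zeta\rangle+L\theta^{1+2/r}\|g\|^2,\tag{3.4}$$

$$\theta^{1+2/r-\kappa}\|Jy-Jx\|^2\le L\langle Jy-Jx,y-x\rangle+\theta^{\kappa+1}\|x\|^2.\tag{3.5}$$

*Proof.* Apply (3.1) in $B^*$ and integrate along the segment from $\zeta$ to $\zeta+\theta g$. This gives

$$\|\zeta+\theta g\|^2-\|\zeta\|^2-2\theta\langle g,J^{-1}\zeta\rangle\le C\big(\|\zeta\|^{2-r'}\|\theta g\|^{r'}+\|\theta g\|^2\big).$$

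The first product on the right equals $(\theta\|\zeta\|^2)^{1-r'/2}(\theta^{1+2/r}\|g\|^2)^{r'/2}$. Hence (3.4) follows from Young's inequality and $\theta^2\le\theta^{1+2/r}$.

For (3.5), put $g=Jy-Jx$ and $t=\theta^{1+1/r}$, so that $\theta^{1+2/r-\kappa}=t^{2-s}$ and $\theta^{\kappa+1}=t^s$. If $\|g\|\le t^{s-1}\|x\|$, then $t^{2-s}\|g\|^2\le t^s\|x\|^2$. Otherwise $\|x\|,\|y\|\le2t^{1-s}\|g\|$. Since $(s-1)(q-2)=2-s$, inequality (3.2) then gives $t^{2-s}\|g\|^2\le C\langle g,y-x\rangle$. ∎

The next lemma is a version for norms of the results of Azagra and Mudarra [4] on prescribing tangent hyperplanes to smooth convex bodies. We give a direct proof.

**Lemma 3.3.** *Suppose that $B$ has an equivalent $s$-smooth norm. There is a constant $C_B$ with the following property. Let $(x_v,\ell_v)_{v\in S}$ be a family in $B\times B^*$ with $\|x_v\|\le2$, $\|\ell_v\|\le R$ and $\langle\ell_v,x_v\rangle\ge1$. Assume that, for some $c_0>0$ and all $v,v'\in S$,*

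$$0\le\langle\ell_{v'},x_v\rangle\le\langle\ell_v,x_v\rangle-c_0\|\ell_v-\ell_{v'}\|^q.\tag{3.6}$$

*Then there is an equivalent $s$-smooth norm $P\le C_BR\|\cdot\|$ such that $P(x_v)=\langle\ell_v,x_v\rangle$ and $P'(x_v)=\ell_v$ for all $v\in S$.*

*Proof.* Choose a norm $Q$ on $B^*$ satisfying (3.3), with $\|\cdot\|\le Q\le C_B\|\cdot\|$. Take $c_1>0$ such that $c_1C_B^q\le c_0$ and $c_1(2C_BR)^q\le1/2$. Let $A$ be the set of $\xi\in B^*$ satisfying

$$Q(\xi)^q\le(C_BR)^q,\qquad \langle\pm\xi,x_v\rangle+c_1Q(\pm\xi-\ell_v)^q\le\langle\ell_v,x_v\rangle$$

for both signs and all $v\in S$. This set is closed, convex, bounded and symmetric. It contains the ball of radius $\min\{R,1/4\}$ about the origin. By (3.6), it also contains every $\ell_{v'}$.

If $\xi,\zeta\in A$, then by (3.3) their midpoint satisfies each defining inequality with a margin $c\|\xi-\zeta\|^q$. The left hand sides are Lipschitz on bounded sets, uniformly in $v$. Hence $A$ contains a ball of radius $c\|\xi-\zeta\|^q$ about the midpoint. Thus $A$ is the unit ball of an equivalent $q$-convex norm, and $P(x)=\sup_{\xi\in A}\langle\xi,x\rangle$ is an equivalent $s$-smooth norm.

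The definition of $A$ gives $P\le C_BR\|\cdot\|$ and $P(x_v)\le\langle\ell_v,x_v\rangle$. Since $\ell_v\in A$, the remaining assertions follow. ∎

We say that $B$ has *property $(C_r)$* if it contains the spaces $\ell^r_n$ uniformly complemented. This means that for every $n$ there are linear maps $U:\ell^r_n\to B$ and $V:B\to\ell^r_n$ with $VU=I$ and $\|U\|\|V\|\le C$. Every infinite dimensional uniformly convex space has property $(C_2)$, by the theorems of Figiel and Tomczak-Jaegermann [8] and Pisier [19].

We write $|\cdot|$ for the Euclidean norm, and $\ell^r_n(\mathbb R^d)$ for $(\mathbb R^d)^n$ with the norm $(\sum_i|v_i|^r)^{1/r}$.

**Lemma 3.4.** *Let $B$ have property $(C_r)$, and let $\|\bar x\|=1$. There exist $K\ge1$ and, for all pairs $(n,d)$, linear maps $U_{n,d}:\ell^r_n(\mathbb R^d)\to B$ and $V_{n,d}:B\to\ell^r_n(\mathbb R^d)$ such that*

(i) $\|U_{n,d}\|\le1$, $\|V_{n,d}\|\le K$ *and* $V_{n,d}U_{n,d}=I$,

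(ii) $V_{n,d}U_{n',d'}=0$ *if* $(n,d)\ne(n',d')$,

(iii) $V_{n,d}\bar x=0$, *and $J\bar x$ vanishes on the range of $U_{n,d}$.*

*Proof.* By Khintchine's inequality, Euclidean spaces embed uniformly complemented in the spaces $\ell^r_m$. So maps satisfying (i) exist for all pairs, with one constant $K$.

Enumerate the pairs and proceed by induction. Let $F$ be the span of $\bar x$ and of the ranges of the maps $U_{n',d'}$ already chosen. Let $G$ be the common kernel of $J\bar x$ and of the maps $V_{n',d'}$ already chosen. Take $U,V$ satisfying (i) for the pair $(n,\ d+\dim F+\operatorname{codim}G)$.

In the $i$-th Euclidean factor, choose a $d$-dimensional subspace which $U$ maps into $G$ and which is orthogonal to the $i$-th components of $V(F)$. Restrict $U$ to the product of these subspaces, and compose $V$ with the orthogonal projections onto them. ∎

## 4. PROXIMAL METHODS IN A GIVEN NORM

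**4.1. An accelerated method: convergence rate estimate.** Let $B$ be $s$-smooth and $r$-convex, and fix $\lambda>0$. With $L$ as in Lemma 3.2, put

$$a=\frac1{4L^2},\qquad\theta_k=\frac8{k+8},\qquad\mu_k=\theta_k^\kappa .$$

Consider the following method.

1) Take $x^0=0$ and $\xi^0=0$.

2) Given $x^k$ and $\xi^k$, define $y^k$, $x^{k+1}$ and $\xi^{k+1}$ by

$$\begin{cases}y^k=(1-\theta_k)\big(x^k-a\theta_k\mu_k^{-1}J^{-1}\xi^k\big),\\[2pt] 0\in\partial f(x^{k+1})+\lambda\big((1+\mu_k)Jx^{k+1}-Jy^k\big),\\[2pt] \xi^{k+1}=(1-\theta_k)\xi^k+\theta_k(Jy^k-Jx^{k+1}).\end{cases}\tag{4.1}$$

The inclusion is one proximal step, with center $y^k/(1+\mu_k)$ and parameter $\lambda(1+\mu_k)\in[\lambda,2\lambda]$. The scheme follows the pattern of [16] and [10]. The additional term $\mu_kJx^{k+1}$ compensates for the dependence of (3.2) on $M$, so that no bound on the iterates or on $x^*$ has to be known.

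**Theorem 4.1.** *For every $N\ge1$, method* (4.1) *satisfies*

$$f(x^N)-f^*\le6L^2\lambda\|x^*\|^2(8/N)^\kappa .$$

*Proof.* We may assume that $\lambda=1$ and $f^*=0$. Put $R=\|x^*\|$, $u_0=w_0=0$ and

$$u_{k+1}=f(x^{k+1})+\frac{\mu_k}2\|x^{k+1}\|^2,\qquad w_{k+1}=\frac a{2\mu_k}\|\xi^{k+1}\|^2,\qquad E_k=u_k+w_k+\langle\xi^k,x^*\rangle .$$

Fix $k$ and write $\theta=\theta_k$, $\mu=\mu_k$, $\zeta=(1-\theta)\xi^k$, $g=Jy^k-Jx^{k+1}$ and $G=\langle g,y^k-x^{k+1}\rangle$. For $k=0$ all terms with the factor $1-\theta$ vanish. For $k\ge1$, since $\kappa\le2$, we have

$$\mu\le\mu_{k-1}\le(1+\theta/7)^2\mu\le(1+\theta/3)\mu.\tag{4.2}$$

The functional $g$ is a subgradient of $f+\frac\mu2\|\cdot\|^2$ at $x^{k+1}$. Comparison with the point $(1-\theta)x^k+\theta x^*$ gives

$$u_{k+1}\le(1-\theta)u_k+\frac{\theta\mu R^2}2-G-\frac{a\theta}\mu\langle g,J^{-1}\zeta\rangle-\theta\langle g,x^*\rangle .$$

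Next use (3.4), (3.5) and (4.2), together with $(1+\theta/2)(1+\theta/3)(1-\theta)\le1$ and $\frac\mu2\|x^{k+1}\|^2\le u_{k+1}$. We obtain

$$w_{k+1}\le(1-\theta)w_k+\frac{a\theta}\mu\langle g,J^{-1}\zeta\rangle+G+\frac\theta4u_{k+1}.$$

Adding the last two inequalities yields

$$E_{k+1}\le(1-\theta)E_k+\frac{\theta\mu R^2}2+\frac\theta4u_{k+1}.$$

By Young's inequality,

$$u_{k+1}\le E_{k+1}+\frac{\mu R^2}{2a}.\tag{4.3}$$

As $a\le1/4$, it follows that

$$\Big(1-\frac\theta4\Big)E_{k+1}\le(1-\theta)E_k+\frac{\theta\mu R^2}{4a}.$$

Since $(1-\theta)(1+\theta/3)+\theta/4\le1-\theta/4$, induction and (4.2) show that $E_{k+1}\le\mu_kR^2/a$. By (4.3), $f(x^{k+1})\le6L^2\mu_kR^2$. ∎

**4.2. Arbitrary methods: lower estimate.** Fix $T\ge4$ and an integer $n\ge3$. A vector $t\in[0,Tn]^n$ is a *staircase of length $j$*, where $0\le j\le n$, if

$$t_i\ge j+1-i\quad\text{for }i\le j,\qquad t_i=0\quad\text{for }i>j.$$

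A *frame of size $(n,d)$* is an injective affine map $X:(\mathbb R^d)^n\to B$. It is *bounded by $\Lambda$* if $\|X(v)\|\le\Lambda$ whenever $\max_i|v_i|\le Tn$. In that case it is Lipschitz, with constant $\Lambda/(Tn)$, for the norm $\max_i|v_i|$.

Let $e_1,\dots,e_n$ be independent and uniformly distributed on the unit sphere of $\mathbb R^d$. Put

$$te=(t_1e_1,\dots,t_ne_n),\qquad \nu(t)=\mathbb E\|X(te)\|.$$

For $\tau>0$, the frame is *$\tau$-steep* if

$$\nu(t)^2-\nu(t')^2\ge2\tau\sum_i(t_i-t_i')\tag{4.4}$$

whenever $t$ and $t'$ are staircases, $t'\le t$ coordinatewise, and $t'$ is shorter than $t$.

The difficult functionals below are built from maxima of affine functions, as in [17] and [7]. Their directions are hidden at random, as in [22].

**Lemma 4.2.** *Suppose that for every $d$ there is a $\tau$-steep frame of size $(n,d)$ bounded by $\Lambda$. Let $2N+1<n$, $\sigma>0$ and $0<\varepsilon<1$. For every $N$-step method with $\sum_k\lambda_k^{-1}\le\sigma$, there is a Lipschitz convex $f:B\to\mathbb R$ such that, with probability at least $1-\varepsilon$,*

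$$f(\hat x)-f^*>\frac{\tau(T-3)\,n\,(n-2N-1)}\sigma .$$

*Its only minimizer is $X(be)$, where $X$ is one of the frames, $b$ is a staircase and the $e_i$ are unit vectors.*

*Proof.* We divide the proof into five steps.

1) *The functionals.* Put $\gamma=\tau(n-2N-1)/\sigma$ and $b_i=Tn-2i$. The vector $b$ is a staircase. Choose $0<\eta<1/(4n)$, independent of $d$, so that all the frames satisfy

$$\big|\|X(v)\|^2-\|X(v')\|^2\big|\le\frac\tau4\quad\text{if }|v_i|,|v_i'|\le Tn\text{ and }|v_i-v_i'|\le\eta\text{ for all }i.\tag{4.5}$$

Let $K_0$ be the closed ball of radius $\eta$ about the origin of $\mathbb R^d$, and let $K_i$ be the convex hull of $K_0$ and $b_ie_i$. For $1\le j\le n$, define

$$f_j(X(v))=\gamma\max_{i\le j}(b_i-v_i\cdot e_i)\quad\text{if }v\in K_1\times\dots\times K_j\times K_0^{\,n-j},$$

and let $f_j=+\infty$ at all other points of $B$. The functional $f_j$ is closed and convex, and depends only on $e_1,\dots,e_j$. The minimum of $f_n$ is $0$, attained only at $X(be)$.

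2) *A simulated run.* Put $j_0=0$. When the method chooses $(y^k,\lambda_k)$, define

$$m_k=\Big\lfloor\frac\gamma{\tau\lambda_k}\Big\rfloor+2,\qquad j_{k+1}=j_k+m_k,$$

and answer as if the functional were $f_{j_{k+1}}$. This is possible because $j_N\le\gamma\sigma/\tau+2N=n-1$. Put $g^k=\lambda_k(Jy^k-Jx^{k+1})$.

For $\xi\in B^*$, define $\xi_i\in\mathbb R^d$ by $\langle\xi,X(v)-X(0)\rangle=\sum_i\xi_i\cdot v_i$. Say that $w\in\mathbb R^d$ *misses* $e_i$ if $b_i\,w\cdot e_i\le\eta|w|$. In that case the scalar product with $w$ attains its maximum over $K_i$ in $K_0$. Consider the following events.

(A) $\big|\|X(te)\|^2-\nu(t)^2\big|\le\tau/4$ for all $t\in[0,Tn]^n$.

(B) For every $k$, $(Jy^k)_i$ misses $e_i$ when $i>j_k$, and $(g^k)_i$ misses $e_i$ when $i>j_{k+1}$.

(C) If $\hat x=X(\hat v)$ for some $\hat v$, then $\hat v_n$ misses $e_n$.

Their probabilities tend to $1$ as $d\to\infty$. Indeed, the Poincaré inequality on a product of spheres bounds the variance of $\|X(te)\|$ by $n\Lambda^2/(d-1)$. Both $\|X(te)\|$ and $\nu(t)$ are bounded and Lipschitz in $t$, uniformly in $d$ and $e$. Chebyshev's inequality on a finite net of the cube therefore settles (A).

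A fixed vector fails to miss $e_i$ with probability at most $(Tn)^2/(\eta^2d)$. Given the seed, each $j_k$ is a stopping time for the sequence $e_1,e_2,\dots$, and the first $k$ answers depend only on $e_1,\dots,e_{j_k}$. Conditionally on this information, the remaining $e_i$ are still uniformly distributed. Events (B) and (C) involve at most $n^2$ conditions, so a union bound settles them.

Fix $d$ such that (A), (B) and (C) hold together with probability greater than $1-\varepsilon$. In the next two steps we assume that they hold. We fix $k$, and write $j=j_{k+1}$, $m=m_k$ and $x=x^{k+1}=X(v)$.

3) *The step does not reach the next affine piece.* For $i\le j$ write

$$v_i=t_ie_i+(1-t_i/b_i)w_i,\qquad 0\le t_i\le b_i,\quad w_i\in K_0,$$

and put $t_i=0$ for $i>j$. Then $|v_i-t_ie_i|\le\eta$ for all $i$. Define $\Delta=b_j-\max_{i\le j}(b_i-t_i)$, so that

$$t_i\ge2(j-i)+\Delta\quad(i\le j),\qquad f_j(x)\ge\gamma(b_j-\Delta-\eta).\tag{4.6}$$

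We claim that $\Delta<1$. Suppose that $\Delta\ge1$. Then $t$ is a staircase of length $j$. Put $t'_j=0$, put $t_i'=t_i-\Delta$ for $j_k<i<j$, and leave the other coordinates unchanged. The vector $t'$ is a staircase of length $j-1$, and

$$\sum_i(t_i-t_i')\ge m\Delta,\qquad\max_{i\le j}(b_i-t_i')=b_j.$$

Let $\bar w_i$ maximize the scalar product with $(Jy^k)_i$ over $K_0$, and put

$$v_i'=v_i+\frac{t_i-t_i'}{b_i}(\bar w_i-b_ie_i),\qquad x'=X(v').$$

This transfers part of the convex weight from $b_ie_i$ to $\bar w_i$. Hence $x'$ lies in the domain of $f_j$, and $|v_i'-t_i'e_i|\le\eta$.

Only coordinates with $i>j_k$ have changed, so (B) gives $\langle Jy^k,x'-x\rangle\ge0$. From (4.6) we get $f_j(x')-f_j(x)\le\gamma(\Delta+2\eta)$. From (4.4), (4.5) and (A) we get $\|x\|^2-\|x'\|^2\ge2\tau m\Delta-\tau$. Since $x$ minimizes $f_j+\frac{\lambda_k}2W(y^k,\cdot)$, these three inequalities imply

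$$\tau m\Delta-\frac\tau2\le\frac\gamma{\lambda_k}(\Delta+2\eta)\le(m-1)\tau(\Delta+2\eta).$$

Thus $\Delta\le\frac12+2n\eta<1$, a contradiction.

4) *The simulated run is the run on $f_n$.* By step 3 and (4.6), $f_j(x)\ge\gamma(b_{j+1}+\eta)$. For $i>j$ we have $b_i-v_i\cdot e_i\le b_{j+1}+\eta$. Therefore $f_n(x)=f_j(x)$.

Let $X(u)$ be in the domain of $f_n$. Form $\tilde u$ by replacing each $u_i$ with $i>j$ by a point of $K_0$ maximizing the scalar product with $(g^k)_i$. Using $g^k\in\partial f_j(x)$ and (B), we obtain

$$f_n(X(u))\ge f_j(X(\tilde u))\ge f_j(x)+\langle g^k,X(\tilde u)-x\rangle\ge f_n(x)+\langle g^k,X(u)-x\rangle .$$

So $g^k\in\partial f_n(x)$, and every simulated answer is the correct answer for $f_n$.

If $f_n(\hat x)$ is finite, then $\hat x=X(\hat v)$ with $|\hat v_n|\le b_n$, and (C) gives $\hat v_n\cdot e_n\le\eta$. In every case,

$$f_n(\hat x)\ge\gamma(b_n-\eta)>\gamma(T-3)n.\tag{4.7}$$

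5) *A finite functional.* By Fubini's theorem we can fix $e$ so that the run on $f_n$ satisfies (4.7) with probability greater than $1-\varepsilon$ over the seed. Put

$$f^M(x)=\min_{u\in B}\{f_n(u)+M\|x-u\|\}.$$

This functional is convex and Lipschitz, has the same minimum and minimizer as $f_n$, and increases pointwise to $f_n$ as $M\to\infty$. If $g\in\partial f_n(x)$ and $\|g\|\le M$, then $f^M(x)=f_n(x)$ and $g\in\partial f^M(x)$.

For each seed, the runs on $f^M$ and $f_n$ therefore coincide once $M\ge\max_k\|g^k\|$. The inequality in (4.7) is strict, so $f=f^M$ has the required property for all large $M$. ∎

## 5. CONSTRUCTION OF THE NORMS

In this section $B$ has property $(C_r)$ and admits an equivalent $s$-smooth norm. We define $\kappa$ by (1.3) and put $\beta=q/r'-1\ge0$. Direct calculation gives

$$q(1+1/r)=(\kappa+1)(q-1)=2q-1-\beta,\qquad(\kappa-1)(q-1)=1-\beta.\tag{5.1}$$

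Fix $T\ge4$. For $n\ge3$ we define a convex function $\varphi_n(t)=a_nt+c_nt^p$ according to three cases.

(a) If $\kappa<1$, fix $1<p<\min\{2,\beta\}$ and put $\varphi_n(t)=n^{-2}t+T^{-p}n^{-1-p}t^p$.

(b) If $\kappa>1$, fix $1<p<\kappa$ and put $\varphi_n(t)=n^{-1-\kappa}t^p$.

(c) If $\kappa=1$, put $p=1+1/\ln n$ and $\varphi_n(t)=(n\ln n)^{-2}t^p$.

In every case $1<p\le2$ and $\varphi_n'(Tn)\le6Tn^{-2}$.

Fix a unit vector $\bar x$ and the maps of Lemma 3.4. Let $S_{n,d}$ be the set of $v\in(\mathbb R^d)^n$ such that $(|v_1|,\dots,|v_n|)$ is a staircase. Let $S$ be the disjoint union of these sets over $n\ge3$ and $d\ge1$. Given a scale $h>0$, define for $v\in S_{n,d}$

$$z_v=hn^{-1-1/r}U_{n,d}v,\qquad\phi_v=h\sum_i\varphi_n(|v_i|),\qquad g_v=n^{1+1/r}V_{n,d}^*\Big(\varphi_n'(|v_i|)\frac{v_i}{|v_i|}\Big)_{i=1}^n,$$

with the convention $0/|0|=0$. Then

$$\|z_v\|\le hT,\qquad\|g_v\|\le6KT,\qquad0\le\phi_v\le\langle g_v,z_v\rangle.\tag{5.2}$$

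The next lemma shows that these values and subgradients are compatible with $s$-smoothness, uniformly in $n$ and $d$.

**Lemma 5.1.** *There exists $c>0$ such that, for all $v,v'\in S$,*

$$D(v,v'):=\phi_v-\phi_{v'}-\langle g_{v'},z_v-z_{v'}\rangle\ge ch\|g_v-g_{v'}\|^q .$$

*Proof.* Let $u,u'\in\mathbb R^d$, $m=\max\{|u|,|u'|\}>0$ and $1\le p\le2$. Then

$$\big||u|^{p-2}u-|u'|^{p-2}u'\big|\le2m^{p-2}|u-u'|,\tag{5.3}$$

$$|u|^p-|u'|^p-p|u'|^{p-2}u'\cdot(u-u')\ge\tfrac12p(p-1)m^{p-2}|u-u'|^2.\tag{5.4}$$

For (5.3), assume that $|u|=m$. The vector on the left differs from $m^{p-2}(u-u')$ by at most $m^{p-2}(m-|u'|)$. For (5.4), observe that the Hessian of $|\cdot|^p$ is at least $p(p-1)m^{p-2}I$ on the punctured ball of radius $m$.

Suppose first that $v,v'\in S_{n,d}$, and let $j$ be the larger of the two lengths. Both vectors vanish beyond the index $j$. For $i\le j$,

$$m_i:=\max\{|v_i|,|v_i'|\}\in[\,j+1-i,\ Tn\,].\tag{5.5}$$

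Write $D(v,v')=h\sum_{i\le j}D_i$, where $D_i$ is the contribution of the $i$-th coordinate. Put

$$w_i=\Big|\varphi_n'(|v_i|)\frac{v_i}{|v_i|}-\varphi_n'(|v_i'|)\frac{v_i'}{|v_i'|}\Big|,\qquad \chi_i=\frac{|v_i-v_i'|}{2m_i}\le1 .$$

By (5.3), $w_i\le4\varphi_n'(m_i)\chi_i$. By (5.4) and $q\ge2$, we have $D_i\ge(p-1)c_nm_i^p\chi_i^q$. Hence

$$\big(n^{1+1/r}w_i\big)^q\le4^q\omega_iD_i,\qquad\omega_i:=\frac{n^{q(1+1/r)}\varphi_n'(m_i)^q}{(p-1)c_nm_i^p}.$$

Since $q/r'=1+\beta$, Hölder's inequality gives

$$\|g_v-g_{v'}\|^q\le K^q\Big(\sum_i\big(n^{1+1/r}w_i\big)^{r'}\Big)^{q/r'}\le(4K)^q\,\|\omega\|_{1/\beta}\sum_iD_i,$$

where $\|\omega\|_{1/\beta}$ is the maximum norm if $\beta=0$.

It remains to bound $\|\omega\|_{1/\beta}$. Put $l=j+1-i\in\{1,\dots,n\}$, and use (5.1) and (5.5).

In case (a), $\omega_i\le Cn^{p-\beta}l^{-p}$. As $p<\beta$, we have $\big(\sum_{l\le n}l^{-p/\beta}\big)^\beta\le Cn^{\beta-p}$.

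In case (b), $\omega_i\le Cl^{(p-1)(q-1)-1}$, and the exponent is smaller than $-\beta$.

In case (c), $\beta=1$ and $m_i^{p-1}\le eT$. So $\omega_i\le C(\ln n)^{3-2q}l^{-1}\le C/(l\ln n)$.

In all three cases $\|\omega\|_{1/\beta}\le C$, with $C$ independent of $n$ and $d$.

Finally, let $v$ and $v'$ belong to different sets $S_{n,d}$. Lemma 3.4(ii) gives $D(v,v')=D(v,0)+D(0,v')$. By the case already proved, this is at least $ch(\|g_v\|^q+\|g_{v'}\|^q)$, and the assertion follows. ∎

**Lemma 5.2.** *Let $0<\varepsilon<1$. There exists $\alpha>0$ such that, for every $0<h\le1/(12KT^2)$, there is a norm $\|\cdot\|_1$ on $B$ with the following properties.*

(i) $\|x\|\le\|x\|_1\le(1+\varepsilon)\|x\|$, *and the moduli of the new norm satisfy*

$$\delta_1(t)\ge\tfrac12\delta_B(t/4),\qquad\rho_1(t)\le\rho_B(2t)+Ct^s.$$

(ii) $\|\bar x+z_v\|_1=\|\bar x+z_v\|+\alpha(1+\phi_v)$ *for $v\in S$, and the derivative of $\|\cdot\|_1$ at $\bar x$ vanishes on every $z_v$.*

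(iii) *In the new norm, the frames $X_{n,d}(v)=\bar x+hn^{-1-1/r}U_{n,d}v$ are bounded by $4$ and are $\tau_n$-steep, where $\tau_n=\alpha(1+\alpha)h\varphi_n(1)$.*

*Proof.* Put

$$x_v=\bar x+z_v,\qquad\psi_v=\langle g_v,z_v\rangle-\phi_v,\qquad\ell_v=(1-\psi_v)J\bar x+g_v .$$

By (5.2), $0\le\psi_v\le1/2$, $\|x_v\|\le2$ and $\|\ell_v\|\le7KT$. By Lemma 3.4(iii),

$$\langle\ell_{v'},x_v\rangle=1-\psi_{v'}+\langle g_{v'},z_v\rangle=1+\phi_v-D(v,v'),$$

and the middle expression is nonnegative. Moreover,

$$\psi_v-\psi_{v'}=\langle g_v-g_{v'},z_v\rangle-D(v,v')\le\|g_v-g_{v'}\|.$$

Exchanging $v$ and $v'$, we conclude that $\|\ell_v-\ell_{v'}\|\le2\|g_v-g_{v'}\|$. Thus Lemma 5.1 implies (3.6).

Lemma 3.3 now provides an equivalent $s$-smooth norm $P\le7C_BKT\|\cdot\|$ with $P(x_v)=1+\phi_v$ and $P'(\bar x)=J\bar x$. Define

$$\alpha=\frac\varepsilon{7C_BKT},\qquad\|x\|_1=\|x\|+\alpha P(x).$$

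This gives (ii) and the first part of (i). The estimate for $\rho_1$ follows by adding the smoothness inequalities for $\|\cdot\|$ and $\alpha P$.

To estimate $\delta_1$, let $\|x\|_1=\|y\|_1=1$ and $\|x-y\|_1\ge t$. Put $\tilde x=x/\|x\|$ and $\tilde y=y/\|y\|$. Then $t\le2\|\tilde x-\tilde y\|_1\le4\|\tilde x-\tilde y\|$, and so

$$2-\|x+y\|_1\ge\|x\|+\|y\|-\|x+y\|\ge\min\{\|x\|,\|y\|\}\,(2-\|\tilde x+\tilde y\|)\ge\delta_B(t/4).$$

We turn to (iii). The frames are bounded by $(1+\varepsilon)(1+hT)\le4$. Let $\nu_0(t)=\mathbb E\|X_{n,d}(te)\|$, computed in the original norm. This function is convex and even in each coordinate. Hence it is nondecreasing in each $t_i\ge0$, and $\nu_0\ge1$. By (ii), the corresponding mean in the new norm is given on staircases by

$$\nu(t)=\nu_0(t)+\alpha+\alpha h\sum_i\varphi_n(t_i).$$

Let $t'\le t$ be staircases. Every nonzero $t_i$ is at least $1$, so convexity gives $\varphi_n(t_i)-\varphi_n(t_i')\ge\varphi_n(1)(t_i-t_i')$. Since $\nu(t)+\nu(t')\ge2(1+\alpha)$, inequality (4.4) holds with $\tau=\tau_n$. ∎

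## 6. OPTIMALITY ANALYSIS

We can now show that (1.2) cannot be improved in the class of spaces considered in [2].

**Theorem 6.1.** *Let $B$ be an infinite dimensional uniformly convex and uniformly smooth Banach space, and let $0<\varepsilon<1$. There exist a uniformly convex and uniformly smooth norm $\|\cdot\|_1$, with $\|\cdot\|\le\|\cdot\|_1\le(1+\varepsilon)\|\cdot\|$, and a point $x^0\in B$, such that the following holds when $J$ and $W$ are computed in the new norm.*

*For every $N\ge1$, every $\sigma>0$ and every $N$-step method with $\sum_k\lambda_k^{-1}\le\sigma$, there is a Lipschitz convex $f:B\to\mathbb R$ with a unique minimizer $x^*$ such that $W(x^0,x^*)\le1$ and, with probability at least $1-\varepsilon$,*

$$f(\hat x)-f^*\ge\frac{1-\varepsilon}{2\sigma}.$$

*Proof.* As recalled in Section 3, $B$ has property $(C_2)$ and an equivalent $s$-smooth norm for some $1<s<4/3$. We apply Section 5 with $r=2$, so that $\kappa<1$ and we are in case (a). Choose $T\ge4$ with $(T-3)/(T+2)>1-\varepsilon$, and take $\alpha$ from Lemma 5.2.

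For $v\in S_{n,d}$ we have $\phi_v\le hn\varphi_n(Tn)=h(T+1)$. Lemma 3.4(iii) gives $\|\bar x-z_v\|\ge1$, and therefore $\|\bar x+z_v\|\le1+2\rho_B(hT)$. By Lemma 5.2(ii),

$$\begin{aligned}W(\bar x,\bar x+z_v)&=\|\bar x+z_v\|_1^2-\|\bar x\|_1^2\\&\le\big(1+\alpha+\alpha h(T+1)+2\rho_B(hT)\big)^2-(1+\alpha)^2 .\end{aligned}$$

The number $\alpha$ does not depend on $h$, and $\rho_B(hT)=o(h)$. We can thus fix $h$ so small that the last expression is at most

$$\Omega=2\alpha(1+\alpha)h(T+2).$$

This fixes the norm. It is uniformly convex and uniformly smooth by Lemma 5.2(i).

Put $x^0=\Omega^{-1/2}\bar x$. The frames $\Omega^{-1/2}X_{n,d}$ have a common bound and are $(\tau_n/\Omega)$-steep, with

$$\frac{\tau_n}\Omega\ge\frac1{2(T+2)n^2}.$$

Lemma 4.2 yields a functional whose only minimizer is $x^*=\Omega^{-1/2}(\bar x+z_v)$ for some $v\in S$. Hence $W(x^0,x^*)\le1$. With probability at least $1-\varepsilon$,

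$$f(\hat x)-f^*>\frac1{2\sigma}\cdot\frac{T-3}{T+2}\cdot\frac{n-2N-1}n .$$

It suffices to take $n$ large. ∎

To compare rates, we define the *optimal error*

$$\mathcal E_N(B)=\inf\ \sup_f\ \mathbb E\,[f(\hat x)-f^*].$$

The infimum is over all $N$-step methods with $\lambda_k\ge1$. The supremum is over all proper closed convex $f$ with a minimizer in the unit ball.

**Theorem 6.2.** *Let $B$ be $s$-smooth and $r$-convex, where $1<s\le2\le r<\infty$, and let $\kappa=s-1+s/r$.*

(i) *For all $N\ge1$, $\mathcal E_N(B)\le CN^{-\max\{1,\kappa\}}$.*

(ii) *Suppose that $B$ has property $(C_r)$, and let $0<\varepsilon<1$. Then $B$ has a $(1+\varepsilon)$-equivalent norm, again $s$-smooth and $r$-convex, such that the renormed space $B_1$ satisfies, for all $N\ge1$,*

$$\mathcal E_N(B_1)\ge\begin{cases}cN^{-\kappa}&\text{if }\kappa>1,\\ cN^{-1}\ln^{-2}(N+1)&\text{if }\kappa=1,\\ cN^{-1}&\text{if }\kappa<1.\end{cases}$$

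*The constants do not depend on $N$. For every pair $(s,r)$, the space $\ell^r$ satisfies the hypotheses of* (ii).

*Proof.* (i) Use Theorem 4.1 if $\kappa>1$, and Theorem 2.1 with $x^0=0$ otherwise.

(ii) Take the norm of Lemma 5.2, with $T=4$ and any admissible $h$. By item (i) of that lemma it is $s$-smooth and $r$-convex. The frames $\frac14X_{n,d}$ are bounded by $1$ and are $(\tau_n/16)$-steep.

Apply Lemma 4.2 with $n=4N$, $\sigma=N$ and probability $1/2$. Since $n-2N-1\ge N$, we get $\mathcal E_N(B_1)\ge c\,n\varphi_n(1)$. The three estimates follow from the definition of $\varphi_n$.

Finally, $\ell^r$ has property $(C_r)$. It is $r$-convex and $2$-smooth, and hence $s$-smooth. ∎

**Corollary 6.3.** (i) *Every infinite dimensional uniformly convex and uniformly smooth space satisfies*

$$cN^{-2}\le\mathcal E_N(B)\le(2N)^{-1},$$

*with an absolute constant $c>0$.*

(ii) *For every $\gamma\in[1,2]$ and every $\varepsilon>0$, the space $\ell^2$ has a $(1+\varepsilon)$-equivalent uniformly convex and uniformly smooth norm whose optimal error is of exact order $N^{-\gamma}$.*

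*Proof.* (i) The upper estimate follows from Theorem 2.1. For the lower one, put $T=4$, $n=4N$ and $\delta=n^{-3/2}/8$. By Dvoretzky's theorem [15], for every $d$ there is a subspace of dimension $nd+1$ with a Euclidean norm $\|\cdot\|_2$ such that

$$(1-\delta^2)\|x\|_2^2\le\|x\|^2\le\|x\|_2^2.$$

Choose in it a frame with $\|X(v)\|_2^2=\frac14+\delta^2\sum_i|v_i|^2$. This quantity is at most $1/2$ when $\max_i|v_i|\le Tn$. For $t,t'$ as in (4.4), we have $\sum_i(t_i^2-t_i'^2)\ge\sum_i(t_i-t_i')\ge1$. Consequently,

$$\nu(t)^2-\nu(t')^2\ge\delta^2\sum_i(t_i-t_i')-\frac{\delta^2}2\ge\frac{\delta^2}2\sum_i(t_i-t_i').$$

The frame is thus $(\delta^2/4)$-steep, and Lemma 4.2 gives the estimate.

(ii) Apply Theorem 6.2 with $r=2$. Take $s=2(\gamma+1)/3$ if $\gamma>1$, and any $s\in(1,4/3)$ if $\gamma=1$. ∎

**Remark 6.4.** The spaces $\ell^p$ and $L^p[0,1]$ satisfy the hypotheses of Theorem 6.2(ii) with $s=\min\{p,2\}$ and $r=\max\{p,2\}$. Thus $\kappa=3p/2-1$ for $p\le2$, and $\kappa=1+2/p$ for $p\ge2$. For $1<p<4/3$, an arbitrarily small change of the norm excludes acceleration while preserving the power types of both moduli. We do not claim that these exponents are optimal for the usual norms of these spaces when $p\ne2$.

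**Remark 6.5.** The norms in Theorems 6.1 and 6.2 serve for all $N$ and all methods. The difficult functional and its Lipschitz constant depend on $N$ and on the method. We have not determined whether a logarithmic improvement is possible in the critical case $\kappa=1$.
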